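# A One-Phase Proof of Global Convergence for Adaptive GROUSE

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of the global convergence theorem of Ongie, Hong, Zhang and Balzano for GROUSE with adaptive compressive measurements. Earlier analyses treat an initial phase and a local phase separately. We show instead that $\log(1+e^{\gamma t}(1/\zeta_t-1))$ is a supermartingale, where $\zeta_t$ is the determinant similarity and $\gamma$ is an explicit rate. One maximal inequality then gives the published iteration count, with its constants, simultaneously for all later iterates. Read literally, the published hypotheses admit counterexamples, so we correct them in two places and show that neither correction can be dropped.

## I. INTRODUCTION

Online subspace estimation seeks a low-dimensional subspace from a stream of vectors, each of which may be seen only through a few linear measurements. GROUSE [3] does this with one rank-one update per vector. Ongie, Hong, Zhang and Balzano [1] proposed measuring each vector along the current estimate and along a few random orthogonal directions. Their main theorem states that the resulting algorithm converges from a random initialization.

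We prove this theorem by tracking the *logarithm* of the determinant similarity. Its expected improvement is controlled by elementary moment bounds, and a few lines of convexity turn that improvement into global convergence. No phases, stopping times or concentration inequalities are needed.

The literal statement of [1, Theorem 1] is false, as Section V shows. We therefore impose isotropy on the *directions* of the subspace weights, and we quantify the standing condition $m\ll n$ when the sensing distribution has larger kurtosis than a Gaussian. The result covers every sub-gaussian sensing distribution in that regime. It covers the Gaussian model simulated in [1] in all dimensions where the published bound is meaningful.

### A. Related Work

The proofs are omitted in [1], which points to the analysis of fully sampled GROUSE by Zhang and Balzano [2, Theorem 5], a refinement of [4]. This is the closest argument we know. It first bounds the time to reach similarity $1/2$ and then the time to reach the target. With full sampling the similarity never decreases, so the first phase cannot be undone. With adaptive compressive measurements it can decrease, and our proof does not require monotonicity. Saad-Falcon, Ancelin and Romberg [5] analyze a related rank-one algorithm for noisy data, also in two phases.

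Two ingredients below come from [2], [4] and are reproved here: the rank-one determinant calculation and the bound on the expected residual energy. Our potential builds on variable drift analysis, due to Johannsen, in which one rescales the state by an antiderivative of the reciprocal drift and applies Jensen's inequality (see [6, Section 4]). That rescaling is the log-odds of the similarity in our setting. We use a nonnegative, time-dependent version of it.

## II. PROBLEM FORMULATION

Let $U\in\mathbb R^{n\times d}$ have orthonormal columns, and write $\mathcal R(U)$ for its range. At time $t=0,1,\dots$ we choose $A_t\in\mathbb R^{m\times n}$ and observe

$$y_t=A_tx_t,\qquad x_t=Uw_t,\qquad w_t\in\mathbb R^d. \tag{1}$$

The task is to recover $\mathcal R(U)$. Throughout,

$$k=m-d,\qquad N=n-d,\qquad \eta=1-\frac{m+1}{n}.$$

The bound in [1] divides by $\eta k$, so we take $1\le d<m\le n-2$. In particular $N\ge k+2\ge3$.

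## III. ADAPTIVE GROUSE

### A. The update

Let $U_t\in\mathbb R^{n\times d}$ be an orthonormal basis of the current estimate. We take the compressive GROUSE update from [2, Algorithm 1]. It computes

$$\alpha=(A_tU_t)^\dagger y_t,\qquad p=U_t\alpha,\qquad r=A_t^\top(y_t-A_tp),$$

and sets

$$U_{t+1}=U_t+z\,\frac{\alpha^\top}{\|\alpha\|},\qquad z=\frac{p+r}{\|p+r\|}-\frac{p}{\|p\|}. \tag{2}$$

The columns remain orthonormal because $r\perp\mathcal R(U_t)$.

### B. The measurement design

The design of [1] is

$$A_t=\begin{bmatrix}U_t^\top\\ B_t^\top\end{bmatrix},\qquad B_t=P_tG_t,\qquad P_t=I-U_tU_t^\top,$$

where $G_t\in\mathbb R^{n\times k}$ is random. Put $v=P_tx_t$. Since $B_t^\top U_t=0$,

$$\alpha=U_t^\top x_t,\qquad x_t=p+v,\qquad r=B_tB_t^\top v. \tag{3}$$

## IV. MAIN RESULTS

Write $\mathbb E_t$ for expectation given the past, namely $U_0$ and all $(w_j,G_j)$ with $j<t$.

**Assumption 1.** The weights are nonzero and satisfy $\mathbb E_t[w_tw_t^\top/\|w_t\|^2]=I/d$.

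This holds for independent standard Gaussian weights. More generally, it holds when all entries are i.i.d., symmetric and nonzero.

**Assumption 2.** The matrix $G_t$ is independent of $w_t$ and the past. Its entries are i.i.d. with mean zero, variance $1/N$ and fourth moment at most $\kappa/N^2$, where $\kappa\ge3$. Moreover,

$$\text{(a)}\ \ \kappa=3\qquad\text{or}\qquad\text{(b)}\ \ N\ge\max(3k,\,16\kappa^2).$$

Gaussian, Rademacher and uniform entries satisfy (a). Every sub-gaussian distribution has a finite $\kappa$, and (b) is then an explicit form of $m\ll n$.

**Definition 1.** The *determinant similarity* at time $t$ is $\zeta_t=\det(U^\top U_t)^2=\prod_{j=1}^d\cos^2\phi_j$, where the $\phi_j$ are the principal angles between $\mathcal R(U)$ and $\mathcal R(U_t)$.

We assume that $\mathcal R(U_0)$ is the range of an $n\times d$ matrix $H$ with i.i.d. standard normal entries. Thus $\zeta_0>0$ almost surely.

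### A. Improvement in one iteration

**Lemma 1.** *Let $\beta=1-(k+1)/N$ and $\gamma=\beta k/(2dN)$. Under Assumptions 1 and 2, almost surely $\zeta_t>0$ and*

$$\mathbb E_t\log\frac{\zeta_{t+1}}{\zeta_t}\ \ge\ \gamma\,(1-\zeta_t).$$

Lemma 1 of [1] has the form $\mathbb E_t\zeta_{t+1}\ge\zeta_t(1+a(1-\zeta_t))$ with $0<a<1$. Such a bound does not by itself imply convergence. It is satisfied by a process that jumps permanently to $1$ with probability $\zeta_0(1+a(1-\zeta_0))$, and to $0$ otherwise. The logarithm excludes this behavior.

*Proof.* Suppose inductively that $\zeta_t>0$, so that $p\ne0$. We drop the subscript $t$ from $x,w,B,P$.

*The ratio.* Since $\alpha^\top=w^\top U^\top U_t$ and $\|\alpha\|=\|p\|$, the update (2) gives

$$U^\top U_{t+1}=\left(I+\frac{U^\top z\,w^\top}{\|p\|}\right)U^\top U_t.$$

The first factor has determinant $1+x^\top z/\|p\|=x^\top(p+r)/(\|p\|\,\|p+r\|)$. By (3),

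$$R:=\frac{\zeta_{t+1}}{\zeta_t}=\frac{(1+s)^2}{1+q},\qquad s=\frac{\|B^\top v\|^2}{\|p\|^2},\qquad q=\frac{\|BB^\top v\|^2}{\|p\|^2}. \tag{4}$$

In particular $\zeta_{t+1}>0$.

Fix $w$ and the past, and let $\mathbb E$ average over $G_t$ only. Put $\omega=\|v\|^2/\|p\|^2$ and $\sigma=\mathbb Es=k\omega/N$. We will show that

$$\mathbb E\log R\ \ge\ \frac\beta2\cdot\frac{\sigma}{1+\omega}\ =\ \gamma d\,\frac{\|v\|^2}{\|x\|^2}. \tag{5}$$

This suffices, because Assumption 1 gives

$$d\,\mathbb E_t\frac{\|v\|^2}{\|x\|^2}=\operatorname{tr}(U^\top PU)=\sum_j\sin^2\phi_j\ \ge\ 1-\prod_j\cos^2\phi_j=1-\zeta_t.$$

Inequality (5) is trivial if $v=0$, so assume $v\neq0$ and let $u=v/\|v\|$.

*Moments.* Let $g$ be a column of $G_t$. For orthogonal projections $M$ and $M'$, expanding the quadratic forms gives

$$N^2\operatorname{Cov}(g^\top Mg,\,g^\top M'g)=2\operatorname{tr}(MM')+(N^2\mathbb Eg_1^4-3)\sum_iM_{ii}M'_{ii}\le(\kappa-1)\operatorname{tr}M.$$

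Take $M,M'\in\{uu^\top,P\}$. The column $b=Pg$ of $B$ then satisfies $\mathbb E\|b\|^2=1$ and

$$\operatorname{Var}\big[(b^\top u)^2\big]\le\frac{\kappa-1}{N^2},\qquad \mathbb E\big[(b^\top u)^2\|b\|^2\big]\le\frac{N+\kappa-1}{N^2},\qquad \operatorname{Var}\|b\|^2\le\frac{\kappa-1}{N}.$$

For distinct columns, independence and $\mathbb E\,bb^\top=P/N$ give $\mathbb E[u^\top b_ib_i^\top b_jb_j^\top u]=1/N^2$ and $\mathbb E(b_i^\top b_j)^2=1/N$. Set

$$c=1+\frac{\kappa-1}{k},\qquad \varepsilon=\frac{k+\kappa-2}{N},\qquad D=\|B^\top B-I\|_F.$$

Summing over columns, we obtain

$$\mathbb Es^2\le c\sigma^2,\qquad \mathbb Eq\le(1+\varepsilon)\sigma,\qquad \mathbb ED^2\le k\varepsilon. \tag{6}$$

Note that $\beta=1-\varepsilon$ under (a).

*Two lower bounds.* For $0\le\theta\le1$, the Cauchy–Schwarz inequality gives

$$\mathbb E\frac{s}{1+\theta s}\ \ge\ \frac{\sigma^2}{\mathbb E[s(1+\theta s)]}\ \ge\ \frac{\sigma}{1+c\theta\sigma}. \tag{7}$$

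Integrating over $\theta$ yields $\mathbb E\log(1+s)\ge c^{-1}\log(1+c\sigma)$. Together with Jensen's inequality for $\log(1+q)$, this gives

$$\mathbb E\log R\ \ge\ \log\frac{(1+c\sigma)^{2/c}}{1+(1+\varepsilon)\sigma}. \tag{8}$$

Next put $h=s/(1+s)$. The inequality $\log R\ge1-1/R$ and (7) with $\theta=1$ give

$$\log R\ \ge\ h-\frac{q-s}{(1+s)^2},\qquad \mathbb Eh\ge\frac{\sigma}{1+c\sigma}. \tag{9}$$

*Case 1: $k\ge\kappa-1$.* Here $c\le2$, so Bernoulli's inequality and (8) give

$$\mathbb E\log R\ \ge\ \log\frac{1+2\sigma}{1+(1+\varepsilon)\sigma}\ \ge\ \frac{(1-\varepsilon)\sigma}{1+2\sigma}.$$

Under (a), (5) follows from $1+2\sigma\le2(1+\omega)$. Under (b), it follows from $\varepsilon\le1/2$ and $2\sigma\le\omega$.

*Case 2: $k<\kappa-1$ and (b) holds.* Here $kc<2\kappa$, so $c\sigma\le\omega$ and $ck\varepsilon\le4\kappa^2/N\le1/4$. Since $s=h/(1-h)$, Cauchy–Schwarz gives $(\mathbb Eh)^2\le\sigma\,\mathbb E[h(1-h)]$. Rearranging and using (9),

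$$\mathbb Eh^2\le(\mathbb Eh)^2\left(\frac1{\mathbb Eh}-\frac1\sigma\right)\le c\,(\mathbb Eh)^2.$$

Also $|q-s|\le Ds$ by (4). Hence (9), (6) and Cauchy–Schwarz give

$$\mathbb E\log R\ \ge\ \mathbb Eh-\mathbb E[Dh]\ \ge\ \big(1-\sqrt{ck\varepsilon}\,\big)\mathbb Eh\ \ge\ \frac{\sigma}{2(1+\omega)}.$$

These two cases cover the whole regime $m\ll n$. The last is needed only in small dimensions.

*Case 3: $k=1$ and (a) holds.* Here $c=3$, $\varepsilon=2/N\le2/3$ and $3\sigma\le\omega$.

If $\sigma\le1/5$, then $(1+3\sigma)^{2/3}\ge1+11\sigma/6$, by concavity and the endpoint check $(8/5)^2>(41/30)^3$. So (8) gives

$$\mathbb E\log R\ \ge\ \frac{(5/6-\varepsilon)\sigma}{1+11\sigma/6}\ \ge\ \frac{1-\varepsilon}{2}\cdot\frac{\sigma}{1+\omega}.$$

If $\sigma>1/5$, then $\mathbb Eh\ge1/8$. Now $q-s=(\|b\|^2-1)s$, where $\|b\|^2-1$ has mean zero and variance at most $\varepsilon$. Therefore

$$\mathbb E\frac{q-s}{(1+s)^2}\le\frac14\,\mathbb E(\|b\|^2-1)_+\le\frac{\sqrt\varepsilon}{8}\le\frac{1+\varepsilon}{2}\,\mathbb Eh,$$

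and (9) gives (5). ∎

### B. Initialization

**Lemma 2.** *Let $\Lambda=\mathbb E\log(1/\zeta_0)$ and $\lambda=\log\binom nd$. Then*

$$\Lambda\le\left(1+\frac{4}{3\log(N+1)}\right)\lambda\le2\lambda.$$

*Proof.* We have $\zeta_0=\det(U^\top H)^2/\det(H^\top H)$. By Gram–Schmidt, the numerator is distributed as $\prod_{j=1}^d\chi^2_j$ and the denominator as $\prod_{j=1}^d\chi^2_{N+j}$.

Jensen's inequality gives $\mathbb E\log\chi^2_{N+j}\le\log(N+j)$. The digamma function satisfies $\psi(y)\ge\log y-\frac1{2y}-\frac1{12y^2}$ for $y>0$, by Binet's formula [7, 6.3.21]. Hence

$$\mathbb E\log\chi_j^2=\log2+\psi(j/2)\ge\log j-\frac4{3j}.$$

It follows that $\Lambda\le\lambda+\frac43\sum_{j\le d}1/j$. Finally, concavity of the logarithm gives

$$\lambda=\sum_{j\le d}\log(1+N/j)\ge\log(N+1)\sum_{j\le d}1/j,$$

and $\log(N+1)\ge\log4>4/3$. ∎

### C. Global convergence

The iteration count in [1] contains a constant $C$ described only as close to $1$. We allow any

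$$0<C\le C_0:=\frac{(en/d)^d}{\binom nd}.$$

Since $C_0\ge d!\,(e/d)^d\ge e$, this includes all values near $1$. It also includes the value defined by $\mathbb E\zeta_0=C(d/(en))^d$ in [2, Lemma 4], because $\mathbb E\zeta_0=1/\binom nd$ by Cauchy–Binet and symmetry.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\zeta^*<1$ and $0<\rho<1/2$. If*

$$K\ \ge\ \frac1\gamma\left(\frac{\Lambda}{2\rho}+\log\frac1{1-\zeta^*}\right), \tag{10}$$

*then*

$$\mathbb P\big(\zeta_t\ge\zeta^*\text{ for all }t\ge K\big)\ \ge\ 1-2\rho.$$

*In particular, this holds for the iteration count of [1, Theorem 1],*

$$K\ge\left(\frac{n}{\eta(m-d)}\frac{2d^2}{\rho}+1\right)\tau_0\log n+\frac{n}{\eta(m-d)}\,2d\log\frac1{2\rho(1-\zeta^*)}, \tag{11}$$

*where $\tau_0=1+\dfrac{\log\frac{1-\rho/2}{C}+d\log(e/d)}{d\log n}$.*

We read the symbols $p$ and $\rho$ in [1, Theorem 1] as the same parameter. That theorem is vacuous when $\rho\ge1/2$ or $\zeta^*=1$.

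*Proof.* Put $L_t=\log(1/\zeta_t)$ and

$$\Phi_t=\log\big(1+e^{\gamma t}(e^{L_t}-1)\big)\ \ge\ 0.$$

Lemma 1 and convexity of the exponential give

$$e^{\mathbb E_tL_{t+1}}\ \le\ \frac{e^{-\gamma(1-\zeta_t)}}{\zeta_t}\ \le\ \frac{\zeta_t+(1-\zeta_t)e^{-\gamma}}{\zeta_t}\ =\ 1+e^{-\gamma}(e^{L_t}-1).$$

For $a\ge1$, the function $L\mapsto\log(1+a(e^L-1))$ is concave on $[0,\infty)$, since its derivative $a/(a-(a-1)e^{-L})$ is nonincreasing. By Jensen's inequality,

$$\mathbb E_t\Phi_{t+1}\ \le\ \log\Big(1+e^{\gamma(t+1)}\big(e^{\mathbb E_tL_{t+1}}-1\big)\Big)\ \le\ \Phi_t.$$

Thus $\Phi_t$ is a nonnegative supermartingale with $\mathbb E\Phi_0=\Lambda$.

If $\zeta_t<\zeta^*$ for some $t\ge K$, then (10) gives $\Phi_t\ge\gamma K+\log(1-\zeta^*)\ge\Lambda/(2\rho)$. Ville's inequality [8] states that $\mathbb P(\sup_t\Phi_t\ge\ell)\le\mathbb E\Phi_0/\ell$ for any nonnegative supermartingale and $\ell>0$. So this event has probability at most $2\rho$.

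It remains to check that (11) implies (10). We have

$$\gamma\,\frac{2dn}{\eta k}=\left(\frac nN\right)^2,\qquad d\tau_0\log n\ \ge\ \lambda+\log\frac34\ >\ \lambda-0.29\ >\ 0.$$

Discarding nonnegative terms in (11) gives

$$\gamma K\ \ge\ \left(\frac nN\right)^2\frac{\lambda-0.29}{\rho}+\log\frac1{1-\zeta^*}.$$

Now use Lemma 2 and $\lambda\ge\log(N+1)$. If $N\ge6$, then $\lambda-0.29\ge0.85\lambda\ge\Lambda/2$. If $3\le N\le5$, then $(n/N)^2(\lambda-0.29)\ge1.44\cdot0.75\lambda\ge\Lambda/2$. In both cases (10) holds. ∎

## V. COUNTEREXAMPLES

The hypotheses in [1] ask only for uncorrelated weights with mean zero and unit variance, and for centered sub-gaussian sensing entries of variance $1/N$. The count (11) does not otherwise depend on these distributions. We show that no such count can be valid.

Take $d=2$, any $n\ge10$, $\zeta^*=1/2$ and $\rho=1/4$, and fix $K$. The claimed success probability is at least $1/2$. Let $u_1,u_2$ be the columns of $U$. Hadamard's inequality gives $\zeta_t\le\|U_t^\top u_2\|^2$.

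**Example 1 (sensing distribution).** Let the weights be standard Gaussian. Let each entry of $G_t$ equal $\pm(\delta N)^{-1/2}$ with probability $\delta/2$ each, and $0$ otherwise. These entries are bounded, hence sub-gaussian.

With probability at least $1-Knk\delta$, the first $K$ matrices $G_t$ vanish and $U_K=U_0$. Since $\mathbb E\|U_0^\top u_2\|^2=2/n$, Markov's inequality gives

$$\mathbb P(\zeta_K\ge1/2)\le Knk\delta+\frac4n<\frac12$$

for small $\delta$. Some restriction on the kurtosis in terms of the dimensions is therefore necessary.

**Example 2 (weight distribution).** Let $G_t$ be Gaussian, and let the weights be i.i.d. with independent entries. The first entry is a random sign. The second equals $\pm\delta^{-1/2}$ with probability $\delta/2$ each, and $0$ otherwise. Both have mean zero and unit variance.

With probability at least $1-K\delta$, the first $K$ data vectors are all $\pm u_1$. Conditional on this event, the law of $\mathcal R(U_K)$ is invariant under rotations fixing $u_1$. The conditional mean of $\|U_K^\top u_2\|^2$ is therefore at most $2/(n-1)$, and

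$$\mathbb P(\zeta_K\ge1/2)\le K\delta+\frac4{n-1}<\frac12$$

for small $\delta$. Identity covariance of the weights is therefore insufficient.

## VI. DISCUSSION AND CONCLUSION

Global convergence of Adaptive GROUSE follows from a logarithmic improvement bound and a single supermartingale. The two phases of earlier analyses are both expressions of one downward drift in the log-odds $\log(1/\zeta_t-1)$. This quantity behaves like $\log(1/\zeta_t)$ far from the true subspace and like $\log(1-\zeta_t)$ near it.

The proof also shows what survives under the original assumption on the weights. For i.i.d. weights with identity covariance, the matrix $\mathbb E[ww^\top/\|w\|^2;\,w\ne0]$ is positive definite, so it dominates $(\mu/d)I$ for some $\mu>0$. Isotropy was used only in the trace calculation following (5). If zero samples are skipped, Lemma 1 and the guarantee under (10) thus hold with $\mu\gamma$ in place of $\gamma$. Example 2 shows that some such dependence on the distribution is unavoidable.
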